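\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}_2}
\newcommand{\WOP}{\mathcal{WOP}_2}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\Om}{\widehat{\Omega}}

\title{A short proof of the equilibrium and convergence theorems\\ for the graphon game of mutual holding}
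\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two theorems of Cui, Deng and Xiang (2026) on the graphon mean field game of mutual holding: existence and optimality of the bang-bang equilibrium, and convergence of the $N$-agent game with vanishing average Nash error. As in their work, the coefficients are bounded, Lipschitz and non-degenerate, the graphon is continuous, the utility is non-decreasing and Lipschitz, the initial states have moments of order $p>2$, and the switching threshold is negligible. The proof uses one comparison lemma and one passage to the limit. It needs only cut-norm convergence of the interaction matrices, with no rate.

Three points of the original statements have to be made precise, and we show by examples that the statements fail otherwise. The threshold condition must involve joint continuity and a single null set of times. The limit has a prescribed initial law only if the initial empirical measures converge to it. A limiting deviation may depend on the agent's past, and is Markovian only at the level of time marginals.
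\end{abstract}

\section{Introduction}

In the mutual holding model of Djete and Touzi \cite{DT}, each agent in a large population buys shares of the others so as to maximize the expected utility of her terminal equity. In equilibrium she holds exactly those competitors whose drift is non-negative. Being held halves an agent's volatility, so the equilibrium McKean--Vlasov equation has a discontinuous diffusion coefficient. Default was added to the model in \cite{DGT}, and common noise in \cite{BDT}.

Cui, Deng and Xiang \cite{CDX} let the agents interact through a graphon, in the label-state formulation of Lacker and Soret \cite{LS}. Their main results are an existence and verification theorem \cite[Theorem 2.5]{CDX} and a convergence theorem \cite[Theorem 2.8]{CDX}. Their proofs, the only ones we know, follow the plan of \cite{DT}. Existence comes from an Euler scheme. Optimality comes from a backward SDE, whose $Z$-component is signed by Malliavin calculus and a regularization. Convergence comes from a relaxed martingale problem for the state, the noise and a Girsanov density, represented with martingale measures. Two classes of kernels are treated in turn, and four auxiliary results are imported from \cite{DT}.

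Our proof rests on two observations. First, a deviation lowers the agent's drift and leaves her volatility function unchanged. In dimension one, the difference of the two distribution functions is then a subsolution of a parabolic equation in divergence form. An energy estimate gives its sign, with no regularity of the coefficients (Lemma \ref{lem:comp}). This one lemma gives optimality, uniqueness in law for a frozen population, and the Markovian projection.

Second, a deviating agent chosen at random keeps her martingale property asymptotically, even if the whole future of the population is revealed at time zero (Lemma \ref{lem:dec}). So we need only pass to the limit in one scalar It\^o process. Her control enters through two inequalities on the drift and does not have to be compactified. The case without deviation proves existence. Only average errors matter in this argument, so the two kernel conditions of \cite{CDX} merge into the weaker condition $\|G^N-G\|_\square\to0$, a case not covered there (see \cite[Remark 2.10]{CDX}). Besides textbook material we use two classical theorems of Krylov, stated below, and no result of \cite{CDX} or \cite{DT}.

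Several ingredients are borrowed. The explicit equilibrium, the role of monotonicity, the $O(1/N)$ effect of a deviation on the other agents, and the use of absolute continuity to handle the threshold come from \cite{DT}. Averaging Girsanov densities over the deviating agent is an idea of Lacker \cite{La}, also used in \cite{DT,CDX}. Lemma \ref{lem:comp} is a one-sided form of the $H^{-1}$ uniqueness argument for Fokker--Planck equations (see e.g.\ \cite{BR}). Its consequences for uniqueness in law and for mimicking marginals are classical \cite[Exercise 7.3.3]{SV}, \cite{Gy}. Using the cut norm as an operator norm is standard \cite{Lo,BCW}, and so is constructing McKean--Vlasov solutions from particle systems.

Section \ref{sec:main} states the results and compares them with those of \cite{CDX}. In particular, Remarks \ref{rem:thr} and \ref{rem:S} explain the three points at which the wording of \cite{CDX} must be corrected. Section \ref{sec:ver} proves the verification theorem, and Section \ref{sec:conv} proves convergence and existence.

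\subsection{Notations}

\noindent\textbf{Measures and metrics.} Let $I=[0,1]$ and $\Om=I\times C([0,T],\R)$. The space $\cP^2(E)$ of probability measures with finite second moment carries the Wasserstein distance $\cW$. The subscript ``Unif'' means that the first marginal is uniform on $I$. For $\mu\in\cP^2(\Om)$, $\mu_t$ is the image of $\mu$ under $(u,x)\mapsto(u,x_t)$.

Let $\mathcal M^2$ be the set of finite positive measures on $\R$ with finite second moment. Fix $x_0\in\R$. For $\lambda\in\mathcal M^2$ with mass $|\lambda|>0$, let $\lambda^\circ$ be the image of $\lambda/|\lambda|$ under $x\mapsto x_0+|\lambda|(x-x_0)$, and put $0^\circ=\delta_{x_0}$. We equip $\mathcal M^2$ with the metric of \cite{LLLT},
\[
\WOP^2(\lambda,\lambda')=(|\lambda|-|\lambda'|)^2+\cW^2\big(\lambda^\circ,(\lambda')^\circ\big).
\]

\noindent\textbf{Graphon functions.} A graphon is a symmetric Borel map $G:I^2\to[0,1]$. The cut norm is $\|K\|_\square=\sup_{S,S'}|\int_{S\times S'}K|$. For $m\in\cP^2(I\times\R)$ we set $[Gm](u)=\int_IG(u,v)\,m(\dd v,\cdot)\in\mathcal M^2$. The intervals $I^N_1,\dots,I^N_N$ divide $I$ into $N$ equal parts. The step graphon $G^N$ of a matrix $(\xi^N_{ij})$ equals $\xi^N_{ij}\in[0,1]$ on $I^N_i\times I^N_j$.

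\medskip
\noindent\textbf{It\^o processes.} A real process $Y$ has \emph{drift} $\alpha$ and \emph{variance rate} $a$ if $Y-Y_0-\int_0^\cdot\alpha_t\dd t$ is a continuous martingale with bracket $\int_0^\cdot a_t\dd t$. We call it \emph{regular} if $\alpha$, $a$ and $1/a$ are bounded. These properties persist under almost every conditional law given a time-zero variable, as one sees on the canonical space with countably many test functions. We use two results from \cite[Theorems 2.3.4 and 2.6.1]{Kr}.
\begin{itemize}
\item[(K1)] If $Y$ is regular, then $\E\int_0^T|f(t,Y_t)|\dd t\le C\|f\|_{L^2([0,T]\times\R)}$ for all Borel $f$. Equivalently, $\dd t\,\PP(Y_t\in\dd x)$ has a density in $L^2([0,T]\times\R)$.
\item[(K2)] An SDE in $\R^N$ with bounded Borel coefficients and a uniformly non-degenerate diffusion matrix has a weak solution from every starting point.
\end{itemize}

\section{Main results}\label{sec:main}

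\subsection{Problem formulation}

The following assumption is in force throughout.

\begin{assumption}\label{as:1}
The maps $b,\sigma:[0,T]\times\R\times\mathcal M^2\to\R$ are bounded, continuous, and Lipschitz in $(x,\lambda)$ uniformly in $t$, and $\inf\sigma>0$. The graphon $G$ is continuous. The utility $g:\R\to\R$ is non-decreasing and Lipschitz.
\end{assumption}

Write $\hat b(t,u,x,m)=b(t,x,[Gm](u))$, and define $\hat\sigma$ likewise. The set $\cA$ of strategies consists of the Borel maps $\pi:[0,T]\times(I\times\R)^2\to[0,1]$. (The range $[0,1]$ is that of \cite{DT}, and of the Hamiltonian and the $N$-agent game in \cite{CDX}.) Let $\cP_{\mathcal S}(\pi)$ be the set of laws $\mu\in\cP^2_{\rm Unif}(\Om)$ of weak solutions $(U,X)$ of $\dd X_t=B^\mu(t,U,X_t)\dd t+\Sigma^\mu(t,U,X_t)\dd W_t$, with square-integrable coefficients satisfying
\begin{equation}\label{eq:consist}
\begin{aligned}
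B^\mu(t,u,x)&=\frac{\hat b(t,u,x,\mu_t)+\int\pi(t,u,x,v,y)B^\mu(t,v,y)\,\mu_t(\dd v,\dd y)}{1+\int\pi(t,v,y,u,x)\,\mu_t(\dd v,\dd y)},\\
\Sigma^\mu(t,u,x)&=\frac{\hat\sigma(t,u,x,\mu_t)}{1+\int\pi(t,v,y,u,x)\,\mu_t(\dd v,\dd y)}.
\end{aligned}
\end{equation}
A deviation to $\beta\in\cA$ replaces $\PP$ by the measure $\PP^\beta_{\pi,\mu}$ with density $\exp(\int_0^T\psi_t\dd W_t-\frac12\int_0^T\psi_t^2\dd t)$, where
\begin{equation}\label{eq:psi}
\psi_t=\frac{\int(\beta-\pi)(t,U,X_t,v,y)B^\mu(t,v,y)\,\mu_t(\dd v,\dd y)}{\hat\sigma(t,U,X_t,\mu_t)}.
\end{equation}
The same formula applies to the larger class $\overline\cA$ of $[0,1]$-valued strategies $\beta(t,U,X_{\cdot\wedge t},v,y)$, which may depend on the agent's own past. The pair $(\pi,\mu)$ is a \emph{$G$-equilibrium} if $\mu\in\cP_{\mathcal S}(\pi)$ and $\beta=\pi$ maximizes $\E^{\PP^\beta_{\pi,\mu}}[g(X_T)]$ over $\cA$.

\subsection{Explicit solution and existence for the SDE}

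For $m\in\cP^2(I\times\R)$, let $c=c(t,m)\ge0$ be the unique solution (see Lemma \ref{lem:cont}) of
\begin{equation}\label{eq:c}
c=\frac12\int\big(c+\hat b(t,v,y,m)\big)^+m(\dd v,\dd y).
\end{equation}
Define the following functions of $(t,u,x,m)$:
\[
h=\one_{\{\hat b+c\ge0\}},\qquad B=\frac{\hat b+c}{1+h},\qquad \Sigma=\frac{\hat\sigma}{1+h},\qquad \kappa=\frac{\int|B(t,v,y,m)|\,m(\dd v,\dd y)}{1+h}.
\]
Then $h=\one_{\{B\ge0\}}$, and \eqref{eq:c} says that $\int hB\,\dd m=c$. Hence
\begin{equation}\label{eq:id}
(1+h)B=\hat b+\int hB\,\dd m,\qquad\text{and}\qquad -|B|\le(\beta-h)B\le0\quad\text{for }\beta\in[0,1].
\end{equation}
The equilibrium equation is
\begin{equation}\label{eq:mkv}
\dd X_t=B(t,U,X_t,\mu_t)\dd t+\Sigma(t,U,X_t,\mu_t)\dd W_t,\qquad\mu=\mathcal L(U,X)\in\cP^2_{\rm Unif}(\Om).
\end{equation}
Put $\pi^\mu(t,u,x,v,y)=h(t,v,y,\mu_t)$. By the identity in \eqref{eq:id}, $B$ and $\Sigma$ satisfy \eqref{eq:consist} for $\pi=\pi^\mu$. Thus the law $\mu$ of any solution of \eqref{eq:mkv} belongs to $\cP_{\mathcal S}(\pi^\mu)$.

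\begin{assumption}\label{as:2}
For every $t$ outside a Lebesgue-null set, one of the following holds.
\begin{itemize}
\item[\rm(i)] For each $\lambda\in\mathcal M^2$, $b(t,x,\lambda)<0$ for a.e.\ $x$.
\item[\rm(ii)] For each $m\in\cP^2_{\rm Unif}(I\times\R)$ and $\eta\ge0$, the function $(x',\lambda',\eta')\mapsto\one_{\{b(t,x',\lambda')+\eta'\ge0\}}$ on $\R\times\mathcal M^2\times[0,\infty)$ is continuous at $(x,[Gm](u),\eta)$ for a.e.\ $(u,x)$.
\end{itemize}
\end{assumption}

\begin{theorem}[cf.\ {\cite[Theorem 2.5]{CDX}}]\label{thm:1}
Let Assumption \ref{as:1} hold.
\begin{itemize}
\item[\rm(i)] If Assumption \ref{as:2} holds and $\nu\in\cP^2_{\rm Unif}(I\times\R)$ has a finite moment of order $p>2$, then \eqref{eq:mkv} has a square-integrable weak solution with $\mu_0=\nu$.
\item[\rm(ii)] For every weak solution of \eqref{eq:mkv}, the pair $(\pi^\mu,\mu)$ is a $G$-equilibrium.
\end{itemize}
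\end{theorem}

\begin{remark}[The threshold condition]\label{rem:thr}
Assumption \ref{as:2} is the alternative (i)--(ii) of \cite[Assumption 2.3]{CDX}, in the sense needed for the Portmanteau arguments there. Taken literally, the wording of \cite{CDX} lets the exceptional times depend on the measure and on $\eta$. It can also be read as asking for continuity in $(u,x)$ only. Under either of these readings, existence is false.

Indeed, take $G\equiv\sigma\equiv1$, $\nu=\dd u\otimes\delta_0$ and
\[
b(t,x,\lambda)=-\Big|\int\cos\,\dd\lambda^\circ-e^{-t/2}\Big|.
\]
This $b$ is bounded and Lipschitz, and does not depend on $x$. For fixed $(\lambda,\eta)$, $b+\eta$ vanishes at no more than two times. So both looser conditions hold, and $c=0$. Suppose that \eqref{eq:mkv} has a solution, and let $y(t)=\E\cos X_t-e^{-t/2}$. Then $B=-|y|$ and $\Sigma=1-\frac12\one_{\{y=0\}}$, so It\^o's formula gives
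\[
y'=|y|\,\E\sin X_t-\tfrac12y+\tfrac38e^{-t/2}\one_{\{y=0\}}\quad\text{a.e.},\qquad y(0)=0.
\]
Hence $(y^2)'\le y^2$, so $y\equiv0$. This contradicts the equation for $y'$.
\end{remark}

\subsection{Propagation of chaos}

Fix labels $u^i\in I^N_i$ and a step graphon $G^N$. For $\mathbf x\in\R^N$, put $b^k(t,\mathbf x)=b(t,x^k,\frac1N\sum_j\xi^N_{kj}\delta_{x^j})$, and define $\sigma^k$ likewise. For a holding matrix $\Gamma=(\gamma^{kj})\in[0,1]^{N\times N}$, define $\sM(\Gamma)$ by
\[
(\sM(\Gamma)y)^k=(1+s^k)y^k-\frac1N\sum_j\gamma^{kj}y^j,\qquad s^k=\frac1N\sum_j\gamma^{jk}.
\]
The equities obey $(\sM(\Gamma_t)\dd\bX_t)^k=b^k\dd t+\sigma^k\dd W^k_t$, where $\mathbf W=(W^k)_k$ is an $N$-dimensional Brownian motion. The matrix $\sM(\Gamma)$ is invertible by Lemma \ref{lem:mat}, so we may set
\[
\bB(t,\Gamma,\mathbf x)=\sM(\Gamma)^{-1}(b^k(t,\mathbf x))_k,\qquad\bS(t,\Gamma,\mathbf x)=\sM(\Gamma)^{-1}\operatorname{diag}(\sigma^k(t,\mathbf x))_k.
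\]
Let $\bX=(X^1,\dots,X^N)$ be any weak solution of
\begin{equation}\label{eq:N}
\dd\bX_t=\bB(t,\Pi_t,\bX_t)\dd t+\bS(t,\Pi_t,\bX_t)\dd\mathbf W_t,\qquad\Pi^{kj}_t=h^j_t:=h(t,u^j,X^j_t,\mu^N_t),
\end{equation}
where $\mu^N=\frac1N\sum_j\delta_{(u^j,X^j)}$.

A deviation of agent $i$ is a predictable $[0,1]^N$-valued process $\beta^i=(\beta^{ij})_j$. Let $\Gamma^i$ be $\Pi$ with its $i$-th row replaced by $\beta^i$. Define $\PP^i$ by $\dd\PP^i=Z^i_T\,\dd\PP$, where
\[
\dd Z^i_t=Z^i_t\psi^i_t\,\dd W^i_t,\quad Z^i_0=1,\qquad\psi^i_t=\frac{\bB^i(t,\Gamma^i_t,\bX_t)-\bB^i(t,\Pi_t,\bX_t)}{\bS^{ii}(t,\Gamma^i_t,\bX_t)}.
\]
Subtracting $\int_0^\cdot\psi^i_t\dd t$ from the $i$-th coordinate of $\mathbf W$ gives a $\PP^i$-Brownian motion $\widehat{\mathbf W}^i$. The deviated system $\bX^i=(X^{i,k})_k$ is the solution of the SDE with random Lipschitz coefficients
\begin{equation}\label{eq:dev}
\dd\bX^i_t=\bB(t,\Gamma^i_t,\bX^i_t)\dd t+\bS(t,\Gamma^i_t,\bX^i_t)\dd\widehat{\mathbf W}^i_t,\qquad\bX^i_0=\bX_0.
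\end{equation}
If $\Gamma^i=\Pi$, then $\PP^i=\PP$ and $\bX^i=\bX$. Writing $\E^i$ for expectation under $\PP^i$ and $\mu^{i,N}=\frac1N\sum_k\delta_{(u^k,X^{i,k})}$, we set
\[
\epsilon^{i,N}=\sup_{\beta^i}\E^i[g(X^{i,i}_T)]-\E[g(X^i_T)]\ge0,\qquad\mathrm P^N=\frac1N\sum_i\PP^i\circ(u^i,X^{i,i},\mu^{i,N})^{-1}.
\]
We denote the coordinates on $\Om\times\cP^2(\Om)$ by $(U,X,\mu)$.

\begin{theorem}[cf.\ {\cite[Theorem 2.8]{CDX}}]\label{thm:2}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Suppose that
\begin{equation}\label{eq:hyp}
\|G^N-G\|_\square\to0\qquad\text{and}\qquad\sup_N\frac1N\sum_i\E|X^i_0|^p<\infty\quad\text{for some }p>2.
\end{equation}
\begin{itemize}
\item[\rm(i)] For any choice of deviations, $(\mathrm P^N)$ is relatively compact in $\cW$. Under any limit point, the following hold almost surely.
\begin{itemize}
\item[\rm(a)] The measure $\mu$ is the law of a solution of \eqref{eq:mkv}, so $\mu\in\cP_{\mathcal S}(\pi^\mu)$. If $\mu^N_0\to\nu$ weakly in probability, then $\mu_0=\nu$.
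\item[\rm(b)] The conditional law $\rho=\mathcal L(U,X\mid\mu)$ equals $\PP^\beta_{\pi^\mu,\mu}\circ(U,X)^{-1}$ for some $\beta\in\overline\cA$. There is also $\beta'\in\cA$ such that $\rho_t=\PP^{\beta'}_{\pi^\mu,\mu}\circ(U,X_t)^{-1}$ for all $t$.
\end{itemize}
\item[\rm(ii)] (Approximate Nash equilibrium) $\frac1N\sum_i\epsilon^{i,N}\to0$.
\end{itemize}
\end{theorem}

\begin{remark}
In \cite{CDX}, either $\xi^N_{ij}=G(u^i,u^j)$ or $N^2\|G^N-G\|_\square\to0$. Also $X^i_0$ has law $\nu_{u^i}$ there, where $\nu=\dd u\,\nu_u(\dd x)$ and $\sup_u\int|x|^p\dd\nu_u<\infty$. These conditions imply \eqref{eq:hyp} for every choice of labels. Choosing nearly worst labels for each $N$ shows that (ii) then holds uniformly in the labels, which is the statement discussed in \cite[Remark 2.11]{CDX}.
\end{remark}

\begin{remark}[The form of part (i)]\label{rem:S}
Read literally, \cite[Theorem 2.8(i)]{CDX} asserts that $\mu_0=\nu$ always, and that a Markovian $\beta\in\cA$ reproduces the whole path law $\rho$. Neither is true in general.

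For the first, let $\nu_u=\delta_1$ for rational $u$ and $\nu_u=\delta_0$ otherwise, and take rational labels. Then $\mu_0=\dd u\otimes\delta_1\ne\nu$.

For the second, take $b\equiv\sigma\equiv G\equiv1$, independent standard Gaussian initial states, and $\beta^{ij}=\one_{\{X^i_0>0\}}$. Then $h=B=1$ and $\mu$ is deterministic. By Lemma \ref{lem:dev}, in the limit
\[
X_t=X_0+\big(1-\tfrac12\one_{\{X_0\le0\}}\big)t+\tfrac12W_t.
\]
For $t>0$ this drift is not a function of $(U,X_t)$. The Markovian projection invoked in \cite{CDX} preserves time marginals only, and so corresponds to the second assertion of (b).
\end{remark}

\section{Verification theorem}\label{sec:ver}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:cont}
\begin{itemize}
\item[\rm(a)] If $\int f\dd\lambda_n\to\int f\dd\lambda$ for all continuous $f$ of at most quadratic growth, then $\WOP(\lambda_n,\lambda)\to0$.
\item[\rm(b)] Equation \eqref{eq:c} has a unique solution. The functions $\hat b$, $\hat\sigma$, $c$, $B$ and $\int|B|\dd m$ are bounded and jointly continuous.
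\item[\rm(c)] Under Assumption \ref{as:2}, for each $\mu\in\cP^2_{\rm Unif}(\Om)$, the function $h(t,\cdot)$ is continuous at $(u,x,\mu_t)$ for a.e.\ $(t,u,x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The masses converge. If $|\lambda|>0$, the normalized measures converge in $\cW$, and so do their dilations $\lambda_n^\circ$. If $\lambda=0$, then $\WOP^2(\lambda_n,0)=|\lambda_n|^2+|\lambda_n|\int|x-x_0|^2\dd\lambda_n\to0$.

(b) By (a) and the uniform continuity of $G$, the map $(u,m)\mapsto[Gm](u)$ is continuous. Hence so are $\hat b$ and $\hat\sigma$. For bounded continuous $f$, the integral $\int f(t,v,y,m)\,m(\dd v,\dd y)$ is continuous in $(t,m)$, because $\delta_t\otimes m\otimes\delta_m$ is weakly continuous. The right side of \eqref{eq:c} is therefore a $\frac12$-contraction of $[0,\|b\|_\infty]$, and of $\R$, which depends continuously on $(t,m)$. Its fixed point is unique, bounded and continuous. Finally, $B=\frac12(\hat b+c)^+-(\hat b+c)^-$.

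(c) In case (i), $b(t,\cdot)\le0$ by continuity, so $c(t,\cdot)=0$. Then $h(t,\cdot)$ vanishes near every point where $\hat b<0$. In case (ii), compose the indicator with the continuous map $(u,x,m)\mapsto(x,[Gm](u),c(t,m))$. The set of $(t,u,x,m)$ at which $h(t,\cdot)$ is discontinuous is Borel, by separability and the continuity of $\hat b+c$. Fubini's theorem concludes the proof.
\end{proof}

Assumption \ref{as:2} is used only through (c).

\begin{lemma}[Comparison]\label{lem:comp}
Let $f,a:[0,T]\times\R\to\R$ be bounded and Borel, with $\inf a>0$. Let $Y^-$ and $Y^+$ have the same initial law, bounded drifts $\alpha^\pm$, and variance rates $a(t,Y^\pm_t)$. Suppose that, for a.e.\ $t$,
\[
\E[\alpha^-_t\mid Y^-_t]\le f(t,Y^-_t),\qquad\E[\alpha^+_t\mid Y^+_t]\ge f(t,Y^+_t).
\]
Then $\PP(Y^-_t>x)\le\PP(Y^+_t>x)$ for all $(t,x)$. Moreover, uniqueness in law holds for the SDE with drift $f$ and variance rate $a$.
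\end{lemma}

\begin{proof}
Let $D(t,x)=\PP(Y^-_t>x)-\PP(Y^+_t>x)$. Since the initial laws agree,
\[
\int D(t,x)^2\dd x\le\int|D(t,x)|\dd x\le\E|Y^-_t-Y^-_0|+\E|Y^+_t-Y^+_0|\le C.
\]
By (K1), $Y^\pm_t$ have densities $q^\pm\in L^2([0,T]\times\R)$. Thus $\partial_xD=q^+-q^-$ and $D\in L^2(0,T;H^1(\R))$. Let $f^\pm(t,x)$ be bounded Borel versions of $\E[\alpha^\pm_t\mid Y^\pm_t=x]$. The function $r=(f^+-f)q^++(f-f^-)q^-$ is non-negative and square integrable.

For $\varphi\in C_c^\infty(\R)$, apply It\^o's formula to $\int_{-\infty}^{Y^\pm_t}\varphi(x)\dd x$, take expectations and subtract. For every $t$, we get
\[
\int D(t,x)\varphi(x)\dd x=-\int_0^t\!\!\int\Big(\tfrac12a\,\partial_xD\,\varphi'+(f\,\partial_xD+r)\varphi\Big)\dd x\,\dd s.
\]
In particular $\partial_tD\in L^2(0,T;H^{-1}(\R))$. The positive part $w=\max(D,0)$ then satisfies the usual chain rule $\frac12\|w(t)\|_{L^2}^2=\int_0^t\langle\partial_tD,w\rangle\dd s$. (It holds after mollifying $D$ in $x$, and both factors converge in the spaces just named.) By Young's inequality,
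\[
\tfrac12\|w(t)\|_{L^2}^2=-\int_0^t\!\!\int\Big(\tfrac12a(\partial_xw)^2+fw\,\partial_xw+rw\Big)\dd x\,\dd s\le\frac{\|f\|_\infty^2}{2\inf a}\int_0^t\|w(s)\|_{L^2}^2\dd s.
\]
Gronwall's lemma and right-continuity in $x$ give $D\le0$ everywhere.

Two solutions of the SDE with the same initial law can be compared in both directions, so they have the same time marginals. Apply this on $[t_k,T]$, conditionally on the values at times $t_1<\dots<t_k$. By induction on $k$, all finite-dimensional laws agree.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1} (ii)}

We already know that $\mu\in\cP_{\mathcal S}(\pi^\mu)$. Let $\beta\in\cA$. By \eqref{eq:id}, the process $\psi$ in \eqref{eq:psi} is bounded and non-positive. Under $\PP^\beta_{\pi^\mu,\mu}$, the pair $(U,X_0)$ still has law $\mu_0$, and $X$ has variance rate $\Sigma^2$ and drift $B+\Sigma\psi\le B$. Condition on $U=u$ and apply Lemma \ref{lem:comp} with $f(t,x)=B(t,u,x,\mu_t)$ and $a(t,x)=\Sigma^2(t,u,x,\mu_t)$. It shows that $X_T$ is stochastically smaller under $\PP^\beta_{\pi^\mu,\mu}$ than under $\PP$. Since $g$ is non-decreasing, $\pi^\mu$ is optimal.\qed

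\section{Proofs of Theorem \ref{thm:2} and Theorem \ref{thm:1} (i)}\label{sec:conv}

Until Section \ref{sec:ex} we assume the hypotheses of Theorem \ref{thm:2}. Constants, including those in $O(\cdot)$, are deterministic. They do not depend on $N$, the time, the indices or the deviations.

\subsection{Estimates for the $N$-agent game}

\begin{lemma}\label{lem:mat}
For $\Gamma\in[0,1]^{N\times N}$, the matrix $\sM(\Gamma)$ is invertible, and
\[
0\le\sM(\Gamma)^{-1}_{kj}-\frac{\delta_{kj}}{1+s^k}\le\frac1N.
\]
\end{lemma}

\begin{proof}
If $\sM(\Gamma)y=z$, then $(1+s^k)(y^k)^\pm\le(z^k)^\pm+\frac1N\sum_l\gamma^{kl}(y^l)^\pm$. Summing over $k$ and cancelling gives $\sum_k(y^k)^\pm\le\sum_k(z^k)^\pm$. So $\sM(\Gamma)$ is injective. If $z$ is the $j$-th basis vector, then $y\ge0$ and $\sum_ly^l\le1$. Hence $(1+s^k)y^k-\delta_{kj}=\frac1N\sum_l\gamma^{kl}y^l$ lies in $[0,\frac1N]$.
\end{proof}

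For $\Gamma\in\{\Pi,\Gamma^i\}$ we have $|s^k-h^k|\le1/N$. Therefore
\begin{equation}\label{eq:inv}
\sM(\Gamma)^{-1}_{kj}=\frac{\delta_{kj}}{1+h^k}+O(1/N),\qquad\bS^{kj}(\Gamma)=\frac{\delta_{kj}\,\sigma^k}{1+h^k}+O(1/N),\qquad\bB^k(\Gamma)=O(1),
\end{equation}
and $\bS^{kk}(\Gamma)\ge\frac12\inf\sigma$. In particular $\psi^i=O(1)$, so every moment of $Z^i_t$ is uniformly bounded. From now on, omitted arguments are $(t,\bX_t)$.

\begin{lemma}\label{lem:dev}
Under $\PP^i$, each $X^k$ is regular with uniform bounds, and the drift of $X^i$ is
\begin{equation}\label{eq:alpha}
\alpha^i=\bB^i(\Pi)+\frac{\Delta^i}{1+h^i}+O(1/N),\qquad\Delta^i=\frac1N\sum_j(\beta^{ij}-h^j)\bB^j(\Pi).
\end{equation}
Moreover, $\max_k\E^i\sup_{t\le T}|X^{i,k}_t-X^k_t|^2\le C/N$.
\end{lemma}

\begin{proof}
The vector $\sM(\Gamma^i)(\bB(\Gamma^i)-\bB(\Pi))=(\sM(\Pi)-\sM(\Gamma^i))\bB(\Pi)$ has entries $\delta_{ki}\Delta^i+O(1/N)$. By \eqref{eq:inv},
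\[
\bB^k(\Gamma^i)-\bB^k(\Pi)=\frac{\delta_{ki}\Delta^i}{1+h^i}+O(1/N).
\]
Under $\PP^i$ the drift of $X^k$ is $\bB^k(\Pi)+\bS^{ki}(\Pi)\psi^i$. This equals $\bB^k(\Gamma^i)+O(1/N)$: use \eqref{eq:inv} together with the definition of $\psi^i$ if $k=i$, and with the last display if $k\ne i$. The diffusion entries are $\bS^{kj}(\Pi)=\bS^{kj}(\Gamma^i)+O(1/N)$. This proves the first assertions. It also shows that $\bX$ solves \eqref{eq:dev} up to an error $O(1/N)$ in each coefficient.

Coupling atoms with the same index gives
\[
\WOP^2\Big(\frac1N\sum_j\xi^N_{kj}\delta_{x^j},\frac1N\sum_j\xi^N_{kj}\delta_{y^j}\Big)\le\frac1N\sum_j|x^j-y^j|^2.
\]
By Lemma \ref{lem:mat}, the increments between $\mathbf x$ and $\mathbf y$ of $\bB^k(t,\Gamma,\cdot)$ and of the $k$-th row of $\bS(t,\Gamma,\cdot)$ thus have squared norm at most $C(|x^k-y^k|^2+\frac1N\sum_j|x^j-y^j|^2)$. By Doob's inequality, $\phi(t)=\max_k\E^i\sup_{s\le t}|X^{i,k}_s-X^k_s|^2$ satisfies $\phi(t)\le C/N+C\int_0^t\phi(s)\dd s$. Gronwall's lemma concludes the proof.
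\end{proof}

Write $\hat b^i,\hat\sigma^i,B^i,\Sigma^i,\kappa^i$ for the mean field coefficients evaluated at $(t,u^i,X^i_t,\mu^N_t)$. Replacing $G^N$ by $G$ produces the bounded errors
\[
e^i=|b^i-\hat b^i|+|\sigma^i-\hat\sigma^i|,\qquad\bar e=\frac1N\sum_ie^i.
\]

\begin{lemma}\label{lem:cut}
For each $t$, $\E[\bar e_t]\to0$.
\end{lemma}

\begin{proof}
The step graphon $\tilde G^N$ of the matrix $(G(u^i,u^j))$ converges uniformly to $G$. Hence $\eta_N=\|G^N-\tilde G^N\|_\square\to0$. For $y\in[0,1]^N$,
\begin{equation}\label{eq:cut}
\frac1N\sum_i\Big|\frac1N\sum_j\big(\xi^N_{ij}-G(u^i,u^j)\big)y^j\Big|\le2\eta_N.
\end{equation}
Indeed, by convexity we may take $y\in\{0,1\}^N$, and then we split the outer sum according to sign.

Choose continuous $f_l:\R\to[0,1]$, $l\ge1$, that separate finite measures, and let $d(\lambda,\lambda')=\sum_l2^{-l}|\int f_l\,\dd(\lambda-\lambda')|$. The set $\mathcal K_R=\{\lambda:\int(1+|x|^p)\dd\lambda\le R\}$ is weakly compact. Both $d$ and $\WOP$ are weakly continuous on $\mathcal K_R^2$, the latter by Lemma \ref{lem:cont}(a) since $p>2$. So for each $\varepsilon>0$ we have $\WOP\le\varepsilon+C_{\varepsilon,R}\,d$ on $\mathcal K_R^2$.

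Outside an event of probability at most $C/R$, we have $\frac1N\sum_j(1+|X^j_t|^p)\le R$. All the measures $[G^N\mu^N_t](u^i)$ and $[G\mu^N_t](u^i)$ then lie in $\mathcal K_R$. Applying \eqref{eq:cut} with $y^j=f_l(X^j_t)$ gives
\[
\E[\bar e_t]\le C\big(1/R+\varepsilon+C_{\varepsilon,R}\,\eta_N\big).
\]
Let $N\to\infty$, then $\varepsilon\to0$ and $R\to\infty$.
\end{proof}

The identity in \eqref{eq:id}, at $m=\mu^N_t$, reads $\sM(\Pi)(B^k)_k=(\hat b^k)_k$. Hence $|\bB^k(\Pi)-B^k|\le e^k+\bar e$ by Lemma \ref{lem:mat}. Insert this in \eqref{eq:alpha}, and use the inequalities in \eqref{eq:id} as well as \eqref{eq:inv}. The drift $\alpha^i$ and the variance rate $a^i$ of $X^i$ under $\PP^i$ then satisfy
\begin{equation}\label{eq:sandwich}
B^i-\kappa^i-r^i\le\alpha^i\le B^i+r^i,\qquad|a^i-(\Sigma^i)^2|\le r^i,\qquad r^i:=C(e^i+\bar e+1/N).
\end{equation}
If nobody deviates, then $\Delta^i=0$ and the term $\kappa^i$ may be dropped. By the Cauchy--Schwarz inequality and Lemma \ref{lem:cut},
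\begin{equation}\label{eq:err}
\frac1N\sum_i\E^i\int_0^Tr^i_t\,\dd t\le C\Big(\frac1N+\int_0^T\E[\bar e_t]\dd t\Big)^{1/2}\longrightarrow0.
\end{equation}

Let $A^i=\int_0^\cdot\alpha^i_t\dd t$ and $V^i=\int_0^\cdot a^i_t\dd t$, and let $M^i=X^i-X^i_0-A^i$ be the $\PP^i$-martingale part of $X^i$. In the next lemma, $F$ may depend on the whole history of the system.

\begin{lemma}\label{lem:dec}
Let $F$ be $\mathcal F_T$-measurable, let the $\zeta^i$ be $\mathcal F_0$-measurable and let the $H^i$ be predictable, all bounded by $1$. Put $L^i=\zeta^i+\int_0^\cdot H^i\dd M^i$. Then
\[
\frac1N\sum_i\E^i[F\,L^i_T]=\E\Big[F\,\frac1N\sum_i\zeta^i\Big]+O(N^{-1/2}).
\]
\end{lemma}

\begin{proof}
Under $\PP$ we have $\dd M^i=\sum_j\bS^{ij}(\Pi)\dd W^j-\bS^{ii}(\Pi)\psi^i\dd t$. The drift cancels in the product rule:
\[
Z^i_TL^i_T-\zeta^i=\sum_j\int_0^TK^{ij}_t\dd W^j_t,\qquad K^{ij}=Z^i\big(\delta_{ij}L^i\psi^i+H^i\bS^{ij}(\Pi)\big).
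\]
The fourth moments of $Z^i_t$ and $L^i_t$ under $\PP$ are uniformly bounded. By \eqref{eq:inv}, $\|K^{ij}\|\le C(\delta_{ij}+1/N)$ in $L^2(\dd t\otimes\PP)$. Therefore
\[
\E\Big|\frac1N\sum_i(Z^i_TL^i_T-\zeta^i)\Big|^2=\frac1{N^2}\sum_j\Big\|\sum_iK^{ij}\Big\|^2\le\frac CN.
\]
Since $\E^i[FL^i_T]=\E[FZ^i_TL^i_T]$, the claim follows.
\end{proof}

\subsection{Passage to the limit}

Let $\mathrm Q^N=\frac1N\sum_i\PP^i\circ(u^i,X^i,\mu^N)^{-1}$. Lemma \ref{lem:dev} gives
\begin{equation}\label{eq:PQ}
\cW^2(\mathrm P^N,\mathrm Q^N)\le C/N.
\end{equation}
On the canonical space, $B_t$, $\Sigma_t$ and $\kappa_t$ denote the coefficients evaluated at $(t,U,X_t,\mu_t)$.

\begin{proposition}\label{prop:lim}
The sequence $(\mathrm Q^N)$ is relatively compact in $\cW$. Suppose that $\mathrm Q^N\to\mathrm Q$ along a subsequence. Then the $\PP$-law of $\mu^N$ converges along this subsequence to the $\mathrm Q$-law of $\mu$. For $\mathrm Q$-a.e.\ $\mu$, we have $\mu\in\cP^2_{\rm Unif}(\Om)$, and under $\mathrm Q(\,\cdot\mid\mu)$:
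\begin{itemize}
\item $(U,X_0)$ has law $\mu_0$;
\item in the filtration generated by $(U,X)$, the process $X$ has variance rate $\Sigma_t^2$ and drift $B_t-\theta_t\kappa_t$, where $\theta$ is predictable with values in $[0,1]$.
\end{itemize}
If nobody deviates, one can take $\theta=0$.
\end{proposition}

\begin{proof}
\emph{Step 1: Compactness.} Let $\|x\|_*=|x(0)|+\sup_{s<t}|x(t)-x(s)|/(t-s)^{1/4}$. By Lemma \ref{lem:dev} and Kolmogorov's criterion, $\E^i\|X^k\|_*^p\le C(1+\E|X^k_0|^p)$. So the function
\[
\Psi(u,x,\mu)=1+\|x\|_*^p+\int\|y\|_*^p\,\mu(\dd v,\dd y)
\]
has bounded $\mathrm Q^N$-expectations. Its sublevel sets are compact in $\Om\times\cP^2(\Om)$, by the Arzel\`a--Ascoli and Prokhorov theorems and because $p>2$. A multiple of $\Psi$ dominates the $p$-th power of the distance to a fixed point. This gives relative compactness in $\cW$.

The processes $A^i$ and $V^i$ start at $0$ and are uniformly Lipschitz, and the slopes of $V^i$ are bounded away from $0$. Along a further subsequence, therefore,
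\[
\overline{\mathrm Q}^N=\frac1N\sum_i\PP^i\circ(u^i,X^i,\mu^N,A^i,V^i)^{-1}
\]
converges weakly to an extension $\overline{\mathrm Q}$ of $\mathrm Q$. The new coordinates $(A,V)$ obey the same bounds.

\emph{Step 2: Conditioning on the population.} Let $F$ and $\varphi$ be bounded and continuous. Lemma \ref{lem:dec} with $H^i=0$ gives
\[
\E^{\mathrm Q^N}[F(\mu)\varphi(U,X_0)]=\E\Big[F(\mu^N)\int\varphi\,\dd\mu^N_0\Big]+o(1).
\]
The case $\varphi=1$ proves the convergence in law of $\mu^N$. The general case then shows that $(U,X_0)$ has conditional law $\mu_0$. The first marginal of $\mu$ is uniform, since $\frac1N\sum_i\delta_{u^i}$ converges to Lebesgue measure.

For $\ell\in\R$, let
\[
\mathcal E_t=\exp\big(\sqrt{-1}\,\ell\,(X_t-X_0-A_t)+\tfrac12\ell^2V_t\big).
\]
Let $s<t$, and let $\Phi$ be a bounded continuous function of $U$ and of $(X,A,V)$ stopped at $s$. Evaluated at agent $i$, the variable $\Phi(\mathcal E_t-\mathcal E_s)$ is the integral against $M^i$ of the bounded predictable process $\sqrt{-1}\,\ell\,\Phi\,\mathcal E\,\one_{(s,t]}$. Lemma \ref{lem:dec} with $\zeta^i=0$, together with weak convergence, gives
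\[
\E^{\overline{\mathrm Q}}\big[F(\mu)\,\Phi\,(\mathcal E_t-\mathcal E_s)\big]=0.
\]
Thus, for every $\ell$, $\mathcal E$ is a martingale in the filtration of $(X,A,V)$ enlarged at time zero by $(U,\mu)$. By the exponential characterization of It\^o processes \cite[Theorem 4.2.1]{SV}, $X$ has drift $\dd A/\dd t$ and variance rate $\dd V/\dd t$ in this filtration. In particular, it is regular.

\emph{Step 3: Identification of the coefficients.} Apply (K1) conditionally on $(U,\mu)$. Given $\mu$, the label $U$ is uniform, so the measure $\dd t\,\overline{\mathrm Q}(U\in\dd u,X_t\in\dd x\mid\mu)$ is absolutely continuous. By Lemma \ref{lem:cont}(c), $\overline{\mathrm Q}$-almost surely, $h(t,\cdot)$ is continuous at $(U,X_t,\mu_t)$ for a.e.\ $t$. By Lemma \ref{lem:cont}(b) and dominated convergence, the bounded functionals
\[
\Big|V_t-\int_0^t\Sigma_\tau^2\dd\tau\Big|,\qquad\Big(A_t-A_s-\int_s^tB_\tau\dd\tau\Big)^+,\qquad\Big(A_t-A_s-\int_s^t(B_\tau-\kappa_\tau)\dd\tau\Big)^-
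\]
are then continuous at $\overline{\mathrm Q}$-almost every point. Their $\overline{\mathrm Q}^N$-expectations tend to $0$ by \eqref{eq:sandwich} and \eqref{eq:err}. Hence they vanish $\overline{\mathrm Q}$-a.s., simultaneously for all $s<t$ by continuity in time.

This means that $\dd V/\dd t=\Sigma_t^2$ and $\dd A/\dd t=B_t-\theta_t\kappa_t$ with $\theta_t\in[0,1]$. If nobody deviates, the same argument applies without $\kappa$. Finally, condition on $\mu$ and replace $\theta$ by its predictable projection on the filtration of $(U,X)$. The processes $B$, $\Sigma$ and $\kappa$ are already predictable for that filtration, so $X$ has the stated drift and variance rate in it.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}

(i) By \eqref{eq:PQ} and Proposition \ref{prop:lim}, $(\mathrm P^N)$ is relatively compact and has the same limit points as $(\mathrm Q^N)$. Let $\mathrm Q$ be one of them. Let $\mathrm Q^N_\circ$ be the measure $\mathrm Q^N$ when nobody deviates, and pass to a further subsequence along which $\mathrm Q^N_\circ\to\mathrm Q_\circ$. By the proposition, $\mu$ has the same law under $\mathrm Q$ and $\mathrm Q_\circ$. For bounded continuous $F$ and $\Phi$, the identity
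\[
\E^{\mathrm Q^N_\circ}[F(\mu)\Phi(U,X)]=\E^{\mathrm Q^N_\circ}\Big[F(\mu)\int\Phi\,\dd\mu\Big]
\]
passes to the limit. So $\mathcal L(U,X\mid\mu)=\mu$ under $\mathrm Q_\circ$, and the proposition with $\theta=0$ shows that almost every $\mu$ solves \eqref{eq:mkv}. The assertion on $\mu_0$ follows from the convergence in law of $\mu^N$. This proves (a).

Now fix a typical $\mu$. Let $\rho$ be the conditional law of $(U,X)$ under $\mathrm Q$, and take $\theta_t=\theta(t,U,X_{\cdot\wedge t})$ from the proposition. Set
\[
\beta=(1-\theta)\pi^\mu+\theta(1-\pi^\mu)\in\overline\cA.
\]
Since $(1-2h)B=-|B|$, the process \eqref{eq:psi} satisfies $\Sigma_t\psi_t=-\theta_t\kappa_t$. Remove this bounded drift from $\rho$ by Girsanov's theorem. The resulting law solves the SDE in \eqref{eq:mkv} with the flow $(\mu_t)$ frozen and with initial law $\mu_0$. By the uniqueness in Lemma \ref{lem:comp}, applied given $U$, this law is $\mu$. Undoing the change of measure gives $\rho=\PP^\beta_{\pi^\mu,\mu}\circ(U,X)^{-1}$.

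Define $\beta'\in\cA$ in the same way from a Borel version of $\theta'(t,u,x)=\E^\rho[\theta_t\mid U=u,X_t=x]$. Apply Lemma \ref{lem:comp} in both directions, given $U$, with $f=B-\theta'\kappa$. It shows that $\beta$ and $\beta'$ produce the same time marginals. This proves (b).

(ii) Choose each $\beta^i$ to be $1/N$-optimal in the definition of $\epsilon^{i,N}$. Then
\[
0\le\frac1N\sum_i\epsilon^{i,N}\le\frac1N+\E^{\mathrm P^N}[g(X_T)]-\E^{\mathrm Q^N_\circ}[g(X_T)].
\]
By the proof of (i), and since $g$ is Lipschitz, every subsequence has a further subsequence along which the right side tends to
\[
\E^{\mathrm Q}\Big[\int g(x_T)\,\dd\rho-\int g(x_T)\,\dd\mu\Big].
\]
The laws $\rho$ and $\mu$ have the same initial law and the same variance function, and the drift under $\rho$ is at most $B$. By Lemma \ref{lem:comp}, applied given $U$, the integrand is non-positive.\qed

\subsection{Proof of Theorem \ref{thm:1} (i)}\label{sec:ex}

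For each $N$, choose labels $u^i\in I^N_i$ and put $\xi^N_{ij}=G(u^i,u^j)$. Draw independent points $x^i$ with laws $N\nu(I^N_i\times\cdot)$. For bounded Lipschitz $\varphi$, the average $\frac1N\sum_i\varphi(u^i,x^i)$ has mean $\int\varphi\,\dd\nu+O(1/N)$ and variance $O(1/N)$. So $\frac1N\sum_i\delta_{(u^i,x^i)}\to\nu$ weakly in probability. Also $\frac1N\sum_i|x^i|^p\le2\int|x|^p\dd\nu$ with probability at least $\frac12$. We can therefore fix, for each $N$, points satisfying this bound whose empirical measures converge to $\nu$.

For fixed $N$, the matrix $\sM(\Pi)$ takes finitely many values, all invertible. Hence (K2) gives a weak solution of \eqref{eq:N} started from these points. Condition \eqref{eq:hyp} holds. By Theorem \ref{thm:2}(i)(a), applied without deviations, almost every $\mu$ under a limit point is the law of a square-integrable solution of \eqref{eq:mkv} with $\mu_0=\nu$.\qed

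\begin{thebibliography}{99}

\bibitem{BDT} L.~Bassou, M.~F. Djete and N.~Touzi. Mean field game of mutual holding with common noise. arXiv:2403.16232, 2024.

\bibitem{BCW} E.~Bayraktar, S.~Chakraborty and R.~Wu. Graphon mean field systems. \emph{Ann. Appl. Probab.} 33, 2023.

\bibitem{BR} N.~Belaribi and F.~Russo. About Fokker--Planck equation with measurable coefficients and applications to the fast diffusion equation. arXiv:1111.6458, 2011.

\bibitem{CDX} D.~Cui, S.~Deng and Y.~Xiang. Graphon mean field game of mutual holding. arXiv:2606.28254, 2026.

\bibitem{DGT} M.~F. Djete, G.~Guo and N.~Touzi. Mean field game of mutual holding with defaultable agents, and systemic risk. arXiv:2303.07996, 2023.

\bibitem{DT} M.~F. Djete and N.~Touzi. Mean field game of mutual holding. \emph{Ann. Appl. Probab.} 34, 2024. arXiv:2104.03884.

\bibitem{Gy} I.~Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \emph{Probab. Theory Related Fields} 71, 1986.

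\bibitem{Kr} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{La} D.~Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.} 30, 2020. arXiv:1808.02745.

\bibitem{LS} D.~Lacker and A.~Soret. A label-state formulation of stochastic graphon games and approximate equilibria on large networks. \emph{Math. Oper. Res.} 48, 2023.

\bibitem{LLLT} H.~Leblanc, T.~Le Gouic, J.~Liandrat and M.~Tournus. Extending the Wasserstein metric to positive measures. Preprint, 2023.

\bibitem{Lo} L.~Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.

\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.

\end{thebibliography}

\end{document}
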